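\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Exact Sampling From A Manifold\\ Defined By A Fixed Number Of Quadrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $k$. Consider a bounded subset of $\R^n$, of codimension at most $k$,
described by polynomial conditions on $k$ quadratic polynomials, all with
rational coefficients. We show that its area measure can be sampled exactly, in
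expected time polynomial in $n$, the length of the input and the number of
digits requested. A deterministic algorithm computes the area within the same
bounds. The set may be disconnected, be singular or have corners. Applications
are given to Gaussian vectors conditioned on any rational regular value of $k$
quadratic statistics, and to matrix Bingham distributions with a fixed number of
columns. The exponent in the running time grows rapidly with $k$. Unless
$\mathrm{NP}=\mathrm{RP}$, no polynomial time sampler exists when $k$ is
unbounded or when one cubic equation is allowed.
\end{abstract}

\noindent\textit{Keywords:} manifold, exact sampling, conditional distribution,
area formula, quadratic map.

\section{Introduction}

Conditional tests and posterior distributions on constrained spaces both call
for random points on a manifold that is known only through its equations.
Diaconis, Holmes and Shahshahani \cite{DHS} showed how the area and co-area
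formulas give the correct densities, and built Markov chains having these as
stationary laws. They pointed out two difficulties: the chains may not be
connected, and nothing tells the user how long to run them. This paper removes
both difficulties, in the sense of computational complexity, for manifolds
defined by a fixed number of quadrics. Two examples will be carried along.

\medskip\noindent\textbf{Example 1A: Orthonormal Frames}\quad
Fix $s$ and let
\begin{equation}\label{eq:stiefel}
\M=\{X\in\R^{n\times s}:\ X^TX=I_s\}.
\end{equation}
The matrix Bingham--von Mises--Fisher law has density proportional to
$\exp\tr(C^TX+BX^TAX)$ on $\M$. It arises as a posterior distribution in
principal component and network models, and is commonly simulated by Gibbs
sampling \cite{Hoff}. For large parameters it can have several widely separated
modes. The constraints and the exponent together involve $s(s+1)/2+1$ quadratic
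polynomials, whatever the value of $n$.

\medskip\noindent\textbf{Example 1B: Testing an Autonormal Model}\quad
On a graph with $n$ vertices, consider the Gaussian exponential family
\cite{Besag} with sufficient statistic
\begin{equation}\label{eq:auto}
T(x)=\Big(\sum_i x_i,\ \sum_i x_i^2,\ \sum_{i\sim j}x_ix_j\Big).
\end{equation}
An exact test of fit compares the data with draws from the conditional law on
$\M=\{x:T(x)=y\}$. The shape of $\M$ depends on the graph and on $y$. Since the
model is in doubt, one wants a guarantee that does not presume $y$ to be a
typical value under the model.

\medskip
Here is the general problem. The input consists of a map $q:\R^n\to\R^k$ whose
components are rational polynomials of degree at most two, a semialgebraic set
$\Sigma\subseteq\R^k$, a semialgebraic function $F:\Sigma\to[0,\infty)$, a
vector $\theta\in\mathbb Q^k$, and an integer $m\ge0$ with $n-k\le m\le n$. The
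integer polynomials describing $\Sigma$ and $F$ may have any degree. Put
\begin{equation}\label{eq:target}
\M=q^{-1}(\Sigma),\qquad
\mu(dx)=F(q(x))\,e^{\theta\cdot q(x)}\,\HH^m(dx)\quad\text{on }\M,
\end{equation}
where $\HH^m$ is Hausdorff measure. Let $N\ge n$ be the length of the input.
Section 2.1 specifies the encoding and the meaning of an exact sample.

\begin{thm}\label{main}
Fix $k$. Suppose that $\M$ is bounded, that $\dim\M\le m$, and that $F\circ q$
is bounded on $\M$.
\begin{enumerate}
\item[(a)] A deterministic algorithm decides whether $\mu(\M)=0$ and, if not,
computes $\log\mu(\M)$ to within $2^{-b}$, in time polynomial in $N$ and $b$.
\item[(b)] If $\mu(\M)>0$, the law $\mu/\mu(\M)$ can be sampled exactly. The
expected time to produce the sample to within $2^{-b}$ is polynomial in $N$ and
$b$.
\end{enumerate}
\end{thm}

No starting point is needed, and there is no assumption on connectedness,
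smoothness, curvature or isoperimetry. The coefficients enter only through
their numbers of digits. On the other hand, the exponents given by the proof
are very large. The theorem settles a question of complexity and does not
supply a practical program. It also does not cover the Gamma and Neyman
examples of \cite{DHS}, whose statistics are not quadratic.

\subsubsection*{Related Literature}
Markov chains on embedded manifolds were developed further in
\cite{BG,ZHG,LRS}. Breiding and Marigliano \cite{BM} obtain independent points
on algebraic manifolds by random slicing and rejection. This handles several
components, but their rejection constant is exponentially small in the
dimension. Polynomial time guarantees are known under convexity \cite{DFK} and
under isoperimetry with volume growth conditions \cite{VW}.

The special role of a fixed number of quadrics was discovered by Barvinok
\cite{Barvinok}, who gave a polynomial time feasibility test for homogeneous
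systems. Grigoriev and Pasechnik \cite{GP} find a point in every component of
the zero set of a polynomial in $k$ quadrics. Betti numbers are computed in
\cite{BPaR}. Theorem~\ref{main} is the counterpart of these results for
integration and sampling.

Several special cases have been studied. For a Gaussian vector subject to one
quadratic inequality, Canonne, De and Servedio \cite{CDS} give approximate
counting and sampling algorithms. For $k$ inequalities, De, Diakonikolas and
Servedio \cite{DDS} approximate the probability deterministically to a fixed
additive error, which gives no information about exponentially small sets or
about manifolds. Ge, Lee, Lu and Risteski \cite{GLLR} sample the Bingham law on
the sphere exactly, in time polynomial in $n$ and the spread of the
eigenvalues. Leake, McSwiggen and Vishnoi \cite{LMV} sample approximately from
Harish-Chandra--Itzykson--Zuber densities for the unitary group. We know of no
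earlier polynomial time algorithm for general $k$ in (\ref{eq:target}).

\medskip
Section 2 uses the area formula to replace $\M$ by full-dimensional sets, again
defined by a bounded number of quadrics. Section 3 computes volumes in a fixed
dimension to exponential accuracy. Section 4 reduces the high-dimensional
volumes to that case by Fourier inversion. Section 5 builds the sampler and
proves Theorem~\ref{main}. Section 6 returns to the examples and shows that
the restrictions on the number and degree of the equations are needed.

\section{Definitions and Tools}

\subsection{First Definitions}
Time means bit operations. Numbers are written in binary and polynomials are
written densely, so the degree of a polynomial is at most its size. A
\emph{semialgebraic set} is given by a Boolean combination of sign conditions
on integer polynomials, and a semialgebraic function by its graph. The symbol
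$\poly(\cdot)$ denotes a polynomial bound. It may change from line to line and
depends only on the integers that have been declared fixed.

Let $\omega$ be an infinite sequence of fair bits. A law is \emph{sampled
exactly} if there are a random vector $X(\omega)$ with that law and an algorithm
which, given $b$ and access to $\omega$, almost surely returns a rational vector
within $2^{-b}$ of $X(\omega)$. The vector $X$ does not depend on $b$.

When the total number of variables is fixed, the following classical operations
take polynomial time; see \cite{Collins} and \cite[Chaps.~8, 10, 11, 16]{BPR}.
\begin{enumerate}
\item Computing resultants and squarefree parts, and approximating the complex
roots of a univariate polynomial to a given number of digits.
\item Eliminating the quantifiers from a first order formula over the reals.
\item Describing the connected components of a semialgebraic set.
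\item Computing a cylindrical decomposition adapted to a semialgebraic set, in
which every cell is the graph of a real analytic map over an open subset of a
coordinate subspace.
\end{enumerate}
To get analytic cells in the last item, adjoin at each projection step all
derivatives in the last variable. Every section is then a simple root of one of
the polynomials, and the implicit function theorem applies.

A set $E\subseteq\R^n$ is \emph{defined over $K$ quadrics} if $E=p^{-1}(S)$,
where $p:\R^n\to\R^K$ has rational components of degree at most two and $S$ is
semialgebraic. After increasing $K$ by one and rescaling the coordinates of
$\R^K$, we may assume that
\begin{equation}\label{eq:normal}
p\text{ has integer coefficients},\qquad p_1(u)=|u|^2 .
\end{equation}
For a polynomial $f$ on $\R^K$, call $f\circ p$ its \emph{pullback}. A nonzero
polynomial can have zero pullback.

\subsection{How Small Can Things Be?}

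\begin{lemma}\label{small}
Let $P$ be a nonzero integer polynomial in $n$ variables, of degree at most
$d$, where $d\ge1$. For $0<\eta\le1$, the part of a coordinate cube of side $L$
on which $|P|<\eta$ has volume at most $2d^3L^{n-1}\eta^{1/d}$.
\end{lemma}

\begin{proof}
Some sequence of at most $d$ partial derivatives takes $P$ to a nonzero
integer. At a point where $|P|<\eta$, two consecutive members $Q,\partial_iQ$
of the sequence must satisfy $|Q|<\eta^{1/d}|\partial_iQ|$. On a line in
direction $i$, the formula $Q'/Q=\sum_\zeta(x-\zeta)^{-1}$ puts such a point
within $d\eta^{1/d}$ of a complex root $\zeta$. These points have total length
at most $2d^2\eta^{1/d}$. Integrate over the lines and sum over the sequence.
\end{proof}

The next lemma says that the image of a quadratic map has a short description.
The underlying idea, that the Lagrange equations are linear in $x$, is that of
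\cite{Barvinok,GP}. For $\lambda\in\R^K$ write
$\nabla(\lambda\cdot p)(x)=A(\lambda)x+a(\lambda)$, with $A$ and $a$ linear in
$\lambda$.

\begin{lemma}\label{image}
Assume (\ref{eq:normal}). There is an integer vector $c$, with entries between
$0$ and $n2^{n+K}$, such that $p(\R^n)$ is the closure of
\begin{equation}\label{eq:image}
\big\{\,p\big(-A(\lambda)^{-1}(a(\lambda)+c)\big):\
\lambda\in\R^K,\ \det A(\lambda)\ne0\,\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $p_1=|x|^2$, the map $p$ is proper, its image is closed, and $\det A$ is
not identically zero. Consider the quadratic map of $\C^{n+K+1}$ to itself
\[
\Psi(x,\lambda,\eps)=\big(-A(\lambda)x-a(\lambda),\ p(x)-\eps\lambda,\ \eps\big).
\]
By B\'ezout's inequality \cite{Heintz}, the image of the hypersurface
$\det A(\lambda)=0$ lies in the zero set of a nonzero polynomial $H(c,z,\eps)$
of degree at most $n2^{n+K}$. Choose $c$ in the stated range so that
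$H(c,\cdot,\cdot)$ is not identically zero.

Given $x_0\in\R^n$, let real $(z,\eps)$ tend to $(p(x_0),0)$ with $\eps>0$ and
$H(c,z,\eps)\ne0$. The function $2\eps\,c\cdot x+|p(x)-z|^2$ tends to infinity
with $|x|$, so it has a minimizer $x$. With $\lambda=(p(x)-z)/\eps$, vanishing
of the gradient says that $\Psi(x,\lambda,\eps)=(c,z,\eps)$. Hence
$\det A(\lambda)\ne0$ and $p(x)$ belongs to (\ref{eq:image}). Comparison with
$x_0$ gives
\[
|p(x)-z|^2\le|p(x_0)-z|^2+2\eps|c|\,|x-x_0|.
\]
The left side is at least $(|x|^2-z_1)^2$. So $x$ stays bounded, and then
$p(x)\to p(x_0)$.
\end{proof}

\begin{lemma}\label{gap}
Fix $K$. Let $E=p^{-1}(S)$ be a nonempty set defined over $K$ quadrics, let
$G:S\to\R$ be semialgebraic, and let $N$ be their total size.
\begin{enumerate}
\item[(a)] Each of $\inf_EG\circ p$ and $\sup_EG\circ p$ is infinite, is zero,
or has absolute value between $2^{-\poly(N)}$ and $2^{\poly(N)}$.
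\item[(b)] If $E$ is bounded, then $|u|\le2^{\poly(N)}$ on $E$, and $\vol E$ is
zero or at least $2^{-\poly(N)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{image} and Cramer's rule, $G(p(E))$ is defined by a first order
formula of size $\poly(N)$ in a bounded number of variables. Eliminate the
quantifiers. The finite endpoints of this subset of $\R$ are then roots of
nonzero integer polynomials of size $\poly(N)$, and Cauchy's root bound gives
(a). Taking $G(z)=z_1$ gives the radius in (b).

Suppose $\vol E>0$. Let $f_i$ run over the polynomials describing $S$ that have
nonzero pullback. Choose a point of $E$ at which none of these pullbacks
vanishes, let $\sigma_i$ be their signs there, and put
$G=\min(1,\min_i\sigma_if_i)$. Every $u$ with $G(p(u))>0$ lies in $E$. By (a),
$G(p(u_0))\ge2^{-\poly(N)}$ for some $u_0\in E$. On the unit ball about $u_0$
the function $G\circ p$ has Lipschitz constant at most $2^{\poly(N)}$. So $E$
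contains a ball of radius $2^{-\poly(N)}$.
\end{proof}

The vector $c$ serves only to prove these bounds. The algorithms never compute
it.

\subsection{The Area Formula}
In their Gamma example, the authors of \cite{DHS} solve for two coordinates in
terms of the rest and reduce the Jacobian to a $2\times2$ determinant. The same
device is used here. For quadrics it has a further consequence: the Jacobian is
itself a function of boundedly many quadrics.

\begin{prop}\label{charts}
Under the hypotheses of Theorem~\ref{main}, one can construct in time
$\poly(N)$ bounded sets $E_\alpha\subset\R^m\times\R$ and maps
$f_\alpha:E_\alpha\to\M$ such that, for Borel $\phi\ge0$,
\begin{equation}\label{eq:charts}
\int_\M\phi(x)F(q(x))\,\HH^m(dx)
=\sum_\alpha\int_{E_\alpha}\phi(f_\alpha(u,t))\,du\,dt .
\end{equation}
Each $E_\alpha$ is defined over $K$ quadrics, with $K$ depending only on $k$.
Each coordinate of $f_\alpha$ is a coordinate of $u$ or a semialgebraic function
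of these quadrics.
\end{prop}

\begin{proof}
Put $r=n-m\le k$. For a set $I$ of $r$ coordinates, write $x=(v,u)$ with
$v=x_I$. Outside a subset of dimension less than $m$, the set $\M$ is a smooth
$m$-dimensional manifold. At its smooth points let $c_I(x)$ be the Jacobian of
the projection $x\mapsto u$ on the tangent space. The Cauchy--Binet formula
gives $\sum_Ic_I^2=1$. Hence, by the area formula \cite[3.2.20]{Federer},
\begin{equation}\label{eq:area}
\int_\M\psi\,d\HH^m=\sum_I\int_{\R^m}\ \sum_{v:\,(v,u)\in\M}\psi(v,u)\,c_I(v,u)\,du
\end{equation}
for Borel $\psi\ge0$.

Fix $I$ and expand $q_j(v,u)=\alpha_j(v)+\sum_iv_iL_{ji}(u)+\beta_j(u)$, where
the $L_{ji}$ are linear and the $\beta_j$ are quadratic. Let $p(u)$ list the
$k(r+1)$ polynomials $L_{ji},\beta_j$. Then $(v,u)\in\M$ if and only if
$(p(u),v)$ lies in an explicit semialgebraic set $\Sigma_I$ in a bounded number
of variables $(z,v)$. Take a cylindrical decomposition adapted to $\Sigma_I$,
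with the variables $z$ first. Retain the cells of $\Sigma_I$ that are graphs
$v=g(z)$ over cells $D$ of $z$-space. Each such $g$ is an analytic function of
the free coordinates of $D$, so it extends analytically and semialgebraically
to an open set containing $D$.

For almost every $u$, the points of $\M$ above $u$ are finitely many and
smooth, and $u$ is interior to $p^{-1}(D)$ for the cell $D$ containing $p(u)$.
Indeed, each exceptional set is semialgebraic of dimension less than $m$. For
such $u$, the points above $u$ are exactly the points $(g(p(u)),u)$ coming from
the retained cells over $D$. The tangent space at each is that of the graph of
$g\circ p$. Write $g'$ and $p'$ for the derivative matrices. The identity
$\det(I_m+B^TB)=\det(I_r+BB^T)$ gives
\begin{equation}\label{eq:jac}
c_I=\det\big(I_r+g'\,p'\,p'^T\,g'^T\big)^{-1/2}.
\end{equation}
The entries $\nabla p_i\cdot\nabla p_j$ of $p'p'^T$ are quadratic in $u$, and
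$g'$ is a semialgebraic function of $p(u)$.

Let $\alpha$ range over the pairs consisting of $I$ and a retained cell. There
are $\poly(N)$ of these. Put $f_\alpha(u,t)=(g(p(u)),u)$ and
\[
E_\alpha=\big\{(u,t):\ p(u)\in D,\ \ 0<t<c_I\,F(q(g(p(u)),u))\big\},
\]
with $c_I$ given by (\ref{eq:jac}). This set is bounded. It is defined over the
quadrics $p_i$, $\nabla p_i\cdot\nabla p_j$ and $t$, and quantifier elimination
finds its description. Now (\ref{eq:charts}) follows from (\ref{eq:area}).
\end{proof}

\noindent\textit{Remark}\quad For the unit sphere the charts are
$v=\pm(1-|u|^2)^{1/2}$, with $c_I=|v|$. Formula (\ref{eq:area}) then says that
the area of the sphere is $n$ times the volume of the ball.

\section{Volume in a Fixed Dimension}

\begin{prop}\label{fixed}
Fix $\ell$. The volume of a bounded semialgebraic set $S\subset\R^\ell$ of size
$N$ can be computed to within $2^{-b}$ in time $\poly(N,b)$. So can the integral
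over $S$ of a bounded semialgebraic function of size $N$.
\end{prop}

For a fixed set, a cost nearly linear in $b$ is achieved in \cite{LMS} by means
of differential equations. We need polynomial dependence on the degrees and
coefficients as well, and give a direct proof. It shows that the volume of a
slice is close to an analytic function on a disc of controlled size. Related
complex extensions appear in \cite{BN}.

An integral is a difference of volumes of subgraphs, so it is enough to treat
volumes. By Lemma~\ref{gap}(b) and rescaling, assume $S\subseteq[0,1]^\ell$. Let
$V(s)$ be the $(\ell-1)$-dimensional volume of the slice $t_1=s$. For $\ell=1$
this means the indicator of $S$.

\subsection{Following the Roots}
Let $R_\ell$ be $t_\ell(t_\ell-1)$ times the product of the nonzero polynomials
describing $S$. Given $R_j\in\mathbb Z[t_1,\dots,t_j]$, let $P_j$ be its
squarefree part, with integer coefficients, and put
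\[
R_{j-1}=t_{j-1}(t_{j-1}-1)\,
\operatorname{Res}_{t_j}\big(P_j,\partial P_j/\partial t_j\big),
\qquad j=\ell,\dots,2 .
\]
These polynomials are nonzero and are computed in time $\poly(N)$. Let $d$ bound
their degrees. At a complex point where $R_{j-1}\ne0$, the polynomial $P_j$ has
full degree in $t_j$ and simple roots, among them $0$ and $1$.

Fix $0<\eta<1$ and a real number $a$. Call a holomorphic map $\gamma$ from the
disc $D(a,\rho)$ to $\C^j$ \emph{admissible} if it is real on the real axis, its
coordinates are bounded by $2$, $R_j\circ\gamma$ has no zero, and
$|R_j(\gamma(a))|\ge\eta$.

\begin{lemma}\label{motion}
There is an integer $B=\poly(N,\log(1/\eta))$, $B\ge2$, with the following
property. Let $2\le j\le\ell$ and let $\gamma:D(a,\rho)\to\C^{j-1}$ be
admissible. Then there is a function $h_s(x)$, holomorphic in
$s\in D(a,\rho/B)$ and smooth in $x\in[0,1]$, such that
\begin{enumerate}
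\item[(a)] $h_a(x)=x$ and $|\partial_xh_s(x)-1|\le1/2$;
\item[(b)] for real $s$, $h_s$ is an increasing bijection of $[0,1]$;
\item[(c)] if $|R_j(\gamma(a),x)|\ge\eta$, then
$s\mapsto(\gamma(s),h_s(x))$ is admissible on $D(a,\rho/B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $\poly$ means $\poly(N,\log(1/\eta))$. The roots $\zeta_i(s)$ of
$P_j(\gamma(s),\cdot)$ are distinct and holomorphic on $D(a,\rho)$. The function
$R_{j-1}\circ\gamma$ has no zero, is at most $2^{\poly}$ in modulus, and is at
least $\eta$ in modulus at $a$. Harnack's inequality, applied to the logarithm
of its modulus, gives $|R_{j-1}\circ\gamma|\ge2^{-\poly}$ on $D(a,\rho/2)$.

Up to sign, the resultant is the leading coefficient times the discriminant,
and both factors are at most $2^{\poly}$ in modulus. So on $D(a,\rho/2)$ both
are at least $2^{-\poly}$. It follows in turn that $|\zeta_i|\le2^{\poly}$ and
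that $\big|\log|\zeta_i-\zeta_l|\big|\le\poly$ there, for $i\ne l$. Apply the
Borel--Carath\'eodory inequality to a holomorphic logarithm of
$\zeta_i-\zeta_l$. Writing $z_i=\zeta_i(a)$ and $\delta_i(s)=\zeta_i(s)-z_i$, we
obtain $B=\poly$ such that
\begin{equation}\label{eq:lip}
|\delta_i(s)-\delta_l(s)|\le\frac{|z_i-z_l|}{16d},\qquad s\in D(a,\rho/B).
\end{equation}

Extend the motion of the roots by interpolation, in the manner of Whitney
\cite{Whitney} (see also \cite{PP}):
\begin{equation}\label{eq:h}
h_s(x)=x+\sum_iw_i(x)\delta_i(s),\qquad
w_i(x)=\frac{|x-z_i|^{-2}}{\sum_l|x-z_l|^{-2}} .
\end{equation}
The weights extend smoothly across the real roots. Suppose $x$ is not a root,
let $z_*$ be a root nearest to $x$, and put $\Delta=|x-z_*|$. Then
$w_i\le\Delta^2/|x-z_i|^2$, $|w_i'|\le4w_i/\Delta$ and
$|z_i-z_*|\le2|x-z_i|$. With (\ref{eq:lip}) this gives
\[
\sum_iw_i|\delta_i-\delta_*|\le\Delta/8 .
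\]
Since $\sum_iw_i'=0$, we get $|\partial_xh_s-1|\le1/2$, which proves (a). Since
$\sum_iw_i=1$, we also get, for every $l$,
\begin{equation}\label{eq:avoid}
\big|(h_s(x)-\zeta_l(s))-(x-z_l)\big|
\le\frac\Delta8+|\delta_*-\delta_l|\le\frac{|x-z_l|}4 .
\end{equation}
Conjugate roots have equal weights, so $h_s(x)$ is real for real $s$. The roots
$0$ and $1$ do not move, so $h_s$ fixes them. This proves (b). Finally,
(\ref{eq:avoid}) shows that $h_s(x)$ never meets a root. Applied to the root
$0$, it gives $|h_s(x)|\le5/4$. This proves (c).
\end{proof}

Call $t\in[0,1]^\ell$ \emph{bad} if $|R_j(t_1,\dots,t_j)|<\eta$ for some $j$.
Let $\beta(a)$ be the $(\ell-1)$-dimensional volume of the bad points with
$t_1=a$, and let $\rho(a)$ be the distance from $a$ to the complex zeros of
$R_1$.

\begin{lemma}\label{slice}
Let $a\in[0,1]$ have $\beta(a)<1$. There is a holomorphic function $W$ on
$D(a,\rho(a)/B^\ell)$ with $|W|\le2^\ell$, such that
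$|V(s)-W(s)|\le2^\ell\beta(a)$ for real $s$ in this disc.
\end{lemma}

\begin{proof}
We have $|R_1(a)|\ge\eta$, and $R_1$ vanishes at $0$ and $1$. So $\gamma(s)=s$
is admissible on $D(a,\rho(a))$. Let $G$ be the set of
$x=(x_2,\dots,x_\ell)$ in the unit cube for which $(a,x)$ is not bad. For
$x\in G$, apply Lemma~\ref{motion} successively at $x_2,\dots,x_\ell$. This
gives an admissible map $s\mapsto(s,\Gamma_s(x))$, where
\[
\Gamma_s(x)=\big(h^{(2)}_s(x_2),\dots,h^{(\ell)}_s(x_\ell)\big).
\]
By (\ref{eq:h}), $h^{(j)}$ depends continuously on $x_2,\dots,x_{j-1}$. Put
\[
W(s)=\int_G 1_S(a,x)\prod_{j=2}^\ell\partial_{x_j}h_s^{(j)}(x_j)\,dx .
\]
This is holomorphic and bounded by $2^\ell$.

For real $s$ the path $(s,\Gamma_s(x))$ is real and avoids the zeros of
$R_\ell$, so membership in $S$ is constant along it. Changing variables one
coordinate at a time shows that $W(s)$ is the volume of the part of the slice
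$t_1=s$ of $S$ that lies in $\Gamma_s(G)$. To bound the remaining part, invert
the bijections $h^{(2)}_s,h^{(3)}_s,\dots$ in order. A point of the cube lies
outside $\Gamma_s(G)$ exactly when this process reaches a first $j$ with
$|R_j(a,x_2,\dots,x_j)|<\eta$. All derivatives are at most $3/2$. Summing over
this first $j$, the points outside $\Gamma_s(G)$ have volume at most
$2^\ell\beta(a)$.
\end{proof}

\subsection{Quadrature}
\begin{proof}[Proof of Proposition~\ref{fixed}]
Use induction on $\ell$. The case $\ell=0$ is the evaluation of signs of
integers. Put $L=b+\ell+d+3$ and $\eps=8^{-L}$. By Lemma~\ref{small}, a choice
$\eta=2^{-\poly(N,b)}$ makes the volume of the bad set at most $\eps^2$. Then
$\{a:\beta(a)>\eps\}$ has length at most $\eps$.

Compute a set $Z$ of approximations, to within $\eps$, of the complex zeros of
$R_1$. Bisect $[0,1]$ repeatedly, stopping at an interval $A$ as soon as
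\[
|A|\le\frac{\max(\eps,\dist(A,Z))}{16B^\ell}.
\]
At each length only $O(dB^\ell)$ intervals are bisected, and there are
$O(\log(B^\ell/\eps))$ lengths. So the final partition has $\poly(N,b)$
intervals.

On each interval, interpolate $V$ at $L+1$ equally spaced nodes and integrate
the interpolant. The $i$th Lagrange polynomial is bounded on the interval by
$\binom Li$. Hence the quadrature weights, which are rational, have absolute sum
at most $2^L|A|$.

Suppose $\dist(A,Z)\ge2\eps$ and $A$ contains a point $a$ with
$\beta(a)\le\eps$. The disc of Lemma~\ref{slice} then has radius at least
$8|A|$. By Cauchy's estimates, $V$ is within $2^\ell(8^{-L}+\eps)$ on $A$ of a
polynomial of degree $L$. The error on $A$ is therefore at most
$2^{L+1}2^{\ell+1}\eps|A|$. The other intervals have total length at most
$(6d+1)\eps$, and the error on each is at most $2^{L+1}|A|$ because
$0\le V\le1$.

The values of $V$ at the nodes are volumes of sets of size $\poly(N,b)$ in
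dimension $\ell-1$. Compute them to within $\eps$ by induction. The total error
is at most $2^{L+1}(2^{\ell+1}+6d+2)\eps\le2^{-b}$.
\end{proof}

\section{Volume in High Dimension}

\begin{prop}\label{volume}
Fix $K$. The volume of a bounded set $E\subset\R^n$ of size $N$, defined over
$K$ quadrics, can be computed to within $2^{-b}$ in time $\poly(N,b)$.
\end{prop}

Inverting the characteristic function of a Gaussian quadratic form is a
classical method \cite{Imhof}. At the accuracy needed here, the inversion
integral can oscillate exponentially many times. We homogenize the quadrics and
integrate along rays, which replaces the oscillating factor by a rational
function.

\begin{proof}
Write $E=p^{-1}(S)$, with (\ref{eq:normal}) in force. By Lemma~\ref{gap} there
is $R=2^{\poly(N)}$ with $|u|\le R$ and $|p(u)|_\infty\le R-1$ on $E$.

\emph{Step 1: homogenization.} Let $(X_0,X)$ be standard Gaussian in
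$\R\times\R^n$ and put $U=\Lambda X/X_0$. This vector has the Cauchy density
\[
c_n\Lambda^{-n}\big(1+|u|^2/\Lambda^2\big)^{-(n+1)/2},\qquad
c_n=\Gamma\big(\tfrac{n+1}2\big)\pi^{-(n+1)/2}.
\]
Choose $\Lambda=2^{\poly(N,b)}$ so large that the density is at most $1$ and
$\Lambda^nP(U\in E)/c_n$ is within $2^{-b-1}$ of $\vol E$. It now suffices to
compute $P(U\in E)$ with error $O(\eps)$, for a prescribed
$\eps=2^{-\poly(N,b)}$.

The variables $Y_0=X_0^2$ and $Y_j=X_0^2\,p_j(U)$, $1\le j\le K$, are quadratic
forms in $(X_0,X)$, with rational symmetric matrices $Q_0,\dots,Q_K$. Their
joint characteristic function is
\[
\varphi(t)=\det\Big(I-2i\sum_{j=0}^Kt_jQ_j\Big)^{-1/2}.
\]
The determinant is a polynomial of degree at most $n+1$ in $K+1$ variables. It
has no real zero, and it can be computed by interpolation. The set of
$(t,w)\in\R^{K+1}\times\C$ with $w^2\det(I-2i\sum t_jQ_j)=1$ has two
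components, the graphs of $\varphi$ and $-\varphi$. Selecting the one through
$(0,1)$ gives, in polynomial time, a semialgebraic description of the real and
imaginary parts of $\varphi$.

\emph{Step 2: smoothing.} Let $f_i$ be the polynomials describing $S$. Define
$S_\eta$ as the set of $z$ with $|z|_\infty\le R$ that satisfy the formula for
$S$ when the sign of $f_i(z)$ is read as zero whenever $|f_i(z)|\le\eta$. Let
$Z_0,\dots,Z_K$ be independent of each other and of $(X_0,X)$, with density
$(1-\cos x)/(\pi x^2)$ and characteristic function $(1-|t|)_+$. Put
$Y'=Y+\sigma Z$ and $z'=(Y_1',\dots,Y_K')/Y_0'$, and set
\[
\mathcal I=\mathbb E\big[e^{-\eps Y_0'}\,;\ Y_0'>0,\ z'\in S_\eta\big].
\]

Outside an event of probability $O(\eps)$ we have
\[
|X_0|\ge\eps,\qquad |U|_\infty\le n\Lambda/\eps,\qquad
|Z|_\infty\le(K+1)/\eps .
\]
By Lemma~\ref{small}, for a suitable $\eta=2^{-\poly(N,b)}$ we may add the
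condition that $|f_i(p(U))|\ge3\eta$ for each $f_i$ with nonzero pullback. Next
choose $\sigma=2^{-\poly(N,b)}$ so small that these conditions imply
\[
0<Y_0'\le Y_0+1,\qquad |z'-p(U)|_\infty\le1,\qquad
|f_i(z')-f_i(p(U))|\le\eta\ \text{ for all }i .
\]
Then the modified sign of each $f_i$ at $z'$ equals its true sign at $p(U)$.
This includes the $f_i$ with zero pullback. So, under these conditions,
$z'\in S_\eta$ if and only if $U\in E$. The exponential factor changes the
expectation by at most $\eps\,\mathbb E(Y_0+1)=2\eps$. Hence
$\mathcal I=P(U\in E)+O(\eps)$.

\emph{Step 3: inversion.} The characteristic function of $Y'$ has compact
support, so Fourier inversion gives its density. Substitute
$y=(r,rz_1,\dots,rz_K)$, with Jacobian $r^K$, and use
$\int_0^\infty r^Ke^{-rw}dr=K!\,w^{-K-1}$ for $\operatorname{Re}w>0$. All
integrals converge absolutely, and
\begin{equation}\label{eq:inversion}
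\mathcal I=\frac{K!}{(2\pi)^{K+1}}\int_{S_\eta}\int_{\R^{K+1}}
\frac{\varphi(t)\prod_{j=0}^K(1-\sigma|t_j|)_+}
{\big(\eps+i(t_0+t_1z_1+\dots+t_Kz_K)\big)^{K+1}}\,dt\,dz .
\end{equation}
The real part of the integrand is a bounded semialgebraic function of $2K+1$
variables, of size $\poly(N,b)$, and it vanishes outside a bounded set.
Proposition~\ref{fixed} computes its integral.
\end{proof}

With Lemma~\ref{gap}(b), this also decides in polynomial time whether
$\vol E=0$. Taking $E=\{|u|\le1,\ f(p(u))\ne0\}$, we can decide whether a given
polynomial $f$ has zero pullback.

\section{The Sampler}

\subsection{Digits on Request}
A uniform point in a dyadic cube is represented by the cube together with
further binary digits, drawn when they are needed.

\begin{lemma}\label{lazy}
Fix $K$, and let $p:\R^n\to\R^K$ be a quadratic map of size $N$. Let $U$ be a
random vector whose binary digits are available on request, and suppose that
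$|U|$ and the density of $U$ are at most $2^{\poly(N)}$. Then the signs at
$p(U)$ of $L$ integer polynomials of size at most $L$, even adaptively chosen,
can be determined without error in expected time $\poly(N,L)$.
\end{lemma}

\begin{proof}
Assume (\ref{eq:normal}). Zero pullbacks are recognized as above. For any other
$f$, reveal digits of $U$ until the approximate value of $f(p(U))$ exceeds in
modulus the error allowed by a Lipschitz bound $2^{\poly(N,L)}$. There are at
most $2^{L+1}$ polynomials of size at most $L$. By Lemma~\ref{small} and a union
bound, for each integer $s\ge1$ all their nonzero pullbacks are at least
$2^{-s\poly(N,L)}$ in modulus at $U$, outside an event of probability $2^{-s}$.
Off that event the time used is $\poly(N,L,s)$. Sum over $s$.
\end{proof}

Thus membership of $p(U)$ in a semialgebraic set can be decided in expected
polynomial time. By bisection, a semialgebraic function of $p(U)$ that is
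bounded by $2^{\poly(N)}$ can be evaluated to any requested number of digits in
expected polynomial time.

\subsection{Uniform Points}

\begin{prop}\label{uniform}
Fix $K$. Let $E\subset\R^n$ be a bounded set of size $N$ and positive volume,
defined over $K$ quadrics. A point exactly uniform on $E$, with digits
available on request, can be generated in expected time $\poly(N)$.
\end{prop}

The proof chooses one coordinate at a time, as in the reduction of sampling to
counting \cite{JVV}. Doing this for a Lipschitz majorant of $1_E$ permits an
exact correction by rejection.

\begin{proof}
Write $E=p^{-1}(S)$, with (\ref{eq:normal}). Let $R=2^{\poly(N)}$ be a power of
two bounding $|u|$ on $E$. In the formula for $S$, replace each polynomial with
zero pullback by $0$, and add the condition $z_1\le R^2$. This does not change
$E$. On the box $J^n$, where $J=[-2R,2R]$, put
\[
w(u)=\kappa+\big(1-\dist(p(u),S)/\delta\big)_+ ,\qquad 0<\delta\le1 .
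\]
The second term is at least $1_E$ and vanishes outside the box. If it is
positive at some $u\notin E$, then a polynomial $f$ in the formula has different
signs at $p(u)$ and at a point within $\delta$ of $p(u)$. So
$|f(p(u))|\le2^{\poly(N)}\delta$. By Lemmas~\ref{small} and \ref{gap}(b), we can
choose $\delta,\kappa=2^{-\poly(N)}$ so that $\int_{J^n}w\le3\vol E$.

The function $w$ is at least $\kappa$ and has Lipschitz constant at most
$2^{\poly(N)}$ on the box. Choose a dyadic mesh $h=2^{-\poly(N)}$ so that
$\log w$ changes by at most $1/(10n)$ when one coordinate changes by at most
$h$.

Suppose grid values $a_1,\dots,a_{j-1}$ have been chosen. For a dyadic
subinterval $A$ of $J$ let
\[
m_j(A)=\int_{A\times J^{n-j}}w(a_1,\dots,a_{j-1},u_j,\dots,u_n)\,du_j\cdots du_n .
\]
The contribution of $\kappa$ is explicit. The rest is the volume of a subgraph,
which is defined over $K+2$ quadrics. Also $m_j(A)\ge\kappa h$ when $|A|\ge h$.
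So Proposition~\ref{volume} computes $m_j(A)$ with small relative error in
polynomial time. Starting from $J$, repeatedly choose one half of the current
interval, with probabilities proportional to rational approximations of $m_j$.
Stop at an interval $A_j$ of length $h$, and let $a_j$ be its left endpoint.
There are $\poly(N)$ choices in all, so the product of their probabilities can
be made accurate to within a factor $e^{1/10}$.

The result is a cube $A_1\times\dots\times A_n$, together with the exact
rational probability $\pi$ of having chosen it. By the choice of $h$,
\[
m_j(A_j)\ge e^{-1/(10n)}\,h\,m_{j+1}(J),
\]
where $m_{n+1}(J)$ means $w(a_1,\dots,a_n)$. If the cube meets $E$, then
$w(a_1,\dots,a_n)\ge e^{-1/10}$. For such a cube the product telescopes:
\[
\pi\ge e^{-1/10}\prod_{j=1}^n\frac{m_j(A_j)}{m_j(J)}
\ge\frac{e^{-3/10}h^n}{3\vol E}\ge\frac{h^n}{5\vol E}.
\]

Compute once a rational number $v$ between $\vol E$ and $2\vol E$. Draw $U$
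uniformly in the chosen cube, and test whether $U\in E$ by Lemma~\ref{lazy}. If
so, accept $U$ with probability $h^n/(5v\pi)\le1$. In all other cases start
again. The subprobability density of an accepted point is exactly $1_E/(5v)$.
So the output is uniform on $E$, and each trial succeeds with probability at
least $1/10$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
First take $\theta=0$, and write $\nu$ for the measure $F(q(x))\HH^m(dx)$ on
$\M$. By Proposition~\ref{charts}, $\nu(\M)=\sum_\alpha\vol E_\alpha$.
Lemma~\ref{gap} gives
\begin{equation}\label{eq:mass}
\nu(\M)=0\qquad\text{or}\qquad2^{-\poly(N)}\le\nu(\M)\le2^{\poly(N)} .
\end{equation}
Part (a) now follows from Proposition~\ref{volume}.

For (b), choose $\alpha$ with probability exactly proportional to
$\vol E_\alpha$. To do this, compare a uniform variable with the normalized
cumulative volumes at increasing precision. More than $s$ digits are needed with
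probability at most $\poly(N)2^{-s}$. Then draw a uniform point of $E_\alpha$ by
Proposition~\ref{uniform} and apply $f_\alpha$. By (\ref{eq:charts}) the result
has law $\nu/\nu(\M)$, and Lemma~\ref{lazy} supplies its digits.

Now let $\theta$ be arbitrary and put $g=\theta\cdot q$. Clearly $\mu(\M)=0$ if
and only if $\nu(\M)=0$, so assume both are positive. We have
$|g|\le2^{\poly(N)}$ on $\M$. By binary search and the case already proved, find
the largest integer $a$ with $\nu\{g\ge a\}>0$. Then $g<a+1$ almost everywhere,
and (\ref{eq:mass}) applied to $\M\cap\{g\ge a\}$ gives
\[
e^{-a}\mu(\M)\ge\nu\{g\ge a\}\ge2^{-\poly(N)} .
\]
With $\M_j=\M\cap\{a-j\le g<a-j+1\}$,
\[
e^{-a}\mu(\M)=\sum_{j\ge0}e^{-j}\int_{\M_j}e^{g-a+j}\,d\nu .
\]
The terms with $j\ge L$ sum to at most $e^{1-L}\nu(\M)$. Take $L=\poly(N,b)$. In
each of the first $L$ terms, replace the exponential on $[0,1]$ by its Taylor
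polynomial of degree $L$. The resulting integrals have semialgebraic weights, so
the case $\theta=0$ computes them. This proves (a).

For (b), choose $L=\poly(N)$ with $e^{-L}\nu(\M)\le\nu\{g\ge a\}$. Let $G$ be a
step function of $g$ with rational values, lying in $[e^{1-j},2e^{1-j}]$ on
$\M_j$ for $j<L$, and constant with a value in $[e^{1-L},2e^{1-L}]$ on the rest
of $\M$. Then $G\ge e^{g-a}$ almost everywhere, and
\[
\int G\,d\nu\le4e\int e^{g-a}\,d\nu .
\]
Draw $X$ from the normalization of $G\,d\nu$ by the case $\theta=0$, and accept
it with probability $e^{g(X)-a}/G(X)$. The decision compares this ratio with an
independent uniform variable. Given $X$, it needs more than $s$ digits with
probability $O(2^{-s})$. Each trial succeeds with probability at least $1/(4e)$,
and the accepted point has law $\mu/\mu(\M)$. \qed

\medskip\noindent\textit{Remarks}

1. The dimension of $\M$ need not be known. Take $F=1$, $\theta=0$ and try
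$m=n,n-1,\dots$ in turn. Each answer of zero shows that $\dim\M<m$, which
justifies the next trial. This finds $\dim\M$ whenever it is at least $n-k$.

2. With $m=n$, part (a) gives $b$ digits of the volume of a union or
intersection of $k$ rational ellipsoids in $\R^n$ in deterministic polynomial
time.

\section{Conditional Distributions and the Limits of the Theorem}

\subsection{Frames and Conditional Tests}

\noindent\textbf{Example 1A continued}\quad The manifold (\ref{eq:stiefel}) is
compact and has codimension $s(s+1)/2$. Its area measure is invariant under
rotations. Theorem~\ref{main} gives the following.

\begin{cor}
Fix $s$, and let $g$ be any rational polynomial of degree at most two in the
entries of an $n\times s$ matrix. The law on (\ref{eq:stiefel}) with density
proportional to $e^g$ can be sampled exactly, and the logarithm of its
normalizing constant can be computed. For $b$ digits, the expected time for the
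first task and the time for the second are polynomial in $n$, $b$ and the size
of $g$.
\end{cor}

Next let $X$ be Gaussian with mean $x_0$ and covariance $C$, and let
$T:\R^n\to\R^k$ be quadratic, with $k<n$. Suppose $y$ is a regular value, that
is, $J=\det(\nabla T_i\cdot\nabla T_j)^{1/2}$ is positive on $T^{-1}(y)$. The
co-area formula \cite[Proposition 2]{DHS} gives the conditional law of $X$
given $T(X)=y$ as the normalization of
\begin{equation}\label{eq:cond}
\frac{e^{-g(x)}}{J(x)}\,\HH^{n-k}(dx)\quad\text{on }T^{-1}(y),\qquad
g(x)=\tfrac12(x-x_0)^TC^{-1}(x-x_0).
\end{equation}

\begin{cor}\label{gauss}
Fix $k$. Let $x_0$, $C$, $T$ and $y$ be rational, with $C$ positive definite and
$y$ a regular value such that $T^{-1}(y)$ is nonempty. The level set may be
unbounded. Then the conditional law (\ref{eq:cond}) can be sampled exactly in
expected polynomial time. The conditional probability of a rational quadratic
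inequality can be computed to within $2^{-b}$ deterministically, in time
polynomial in $b$ and the size of the input.
\end{cor}

\begin{proof}
The weight $1/J$ is a semialgebraic function of the quadrics
$\nabla T_i\cdot\nabla T_j$, and it is bounded on bounded parts of the level
set. So Theorem~\ref{main} applies to each shell
\[
T^{-1}(y)\cap\{2^j\le1+g<2^{j+1}\},\qquad j\ge0,
\]
with input of size $\poly(N,j)$. By Lemma~\ref{gap}(a), the level set has a
point where $g\le2^{\poly(N)}$. Hence some shell with index $j_0\le\poly(N)$ has
positive area. By (\ref{eq:mass}), its mass under (\ref{eq:cond}) is at least
$\exp(-2^{j_0+1})2^{-\poly(N)}$, while shell $j$ has mass at most
$\exp(1-2^j)2^{\poly(N,j)}$. It follows that the shells beyond index
$\poly(N)+s$ carry a fraction at most $2^{-s}$ of the total.

The shell probabilities can therefore be computed to $s$ digits in time
$\poly(N,s)$. Choose a shell exactly, by comparison with a uniform variable, and
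sample from it. For the last assertion, intersect each shell with the given
inequality and use Theorem~\ref{main}(a).
\end{proof}

\noindent\textbf{Example 1B continued}\quad For the statistic (\ref{eq:auto}),
the conditional law is the same for every member of the family, so we may take
$X$ standard Gaussian. For every graph and every rational regular value $y$ in
the range of $T$, Corollary~\ref{gauss} gives independent exact draws from this
law. These calibrate any test statistic. For a quadratic statistic, such as the
sum of $x_ix_j$ over pairs at distance two, the conditional $p$-value can be
computed without simulation.

\subsection{What Cannot Be Relaxed}
Call a manifold \emph{nonsingular} if the gradients of its defining equations
are independent at each of its points. The next result adapts standard
reductions. The cubic in its proof is due to Nesterov \cite{Nesterov}.

\begin{prop}
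Consider either of the following classes of nonempty, compact, nonsingular
manifolds with rational equations:
\begin{enumerate}
\item[(a)] those defined by an unrestricted number of quadratic equations;
\item[(b)] those defined by one quadratic and one cubic equation.
\end{enumerate}
If a randomized algorithm finds a point within $2^{-b}$ of any given member of
the class in expected time $\poly(N,b)$, then $\mathrm{NP}=\mathrm{RP}$.
\end{prop}

\begin{proof}
(a) Given integers $a_1,\dots,a_n$, impose $x_i^2=1$ for all $i$ and
$w_1^2+w_2^2+(a\cdot x)^2=1/2$. The solution set is a nonsingular union of
circles, one for each sign vector with $a\cdot x=0$. A nearby point solves this
instance of the partition problem.

(b) Given a graph with at least one edge, let
$g(x,w)=\sum_{i\sim j}w_{ij}x_ix_j$ on the sphere $|x|^2+|w|^2=1$. If the clique
number is $r$, the Motzkin--Straus theorem \cite{MS} says that the maximum of
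$\sum_{i\sim j}x_i^2x_j^2$ over $|x|=1$ is $(1-1/r)/2$. Optimizing over $w$ and
$|x|$ gives
\[
\max g=\tau_r:=\sqrt{2(1-1/r)/27}.
\]
To test for a clique of size $s\ge2$, choose $y$ at random from exponentially
many rational numbers in the middle third of $(\tau_{s-1},\tau_s)$. The function
$g$ is constant on each component of its critical set, and these components are
at most exponentially many \cite{Milnor}. So $y$ can be made a regular value
with probability at least $9/10$. If the clique exists, the level set
$\{g=y\}$ is nonempty. A sufficiently close rational point $z$ then satisfies
$g(z)>\tau_{s-1}|z|^3$. This inequality can be checked exactly, and it is
impossible if there is no such clique.

In both cases, stop the algorithm after ten times its expected time bound and
accept only a verified certificate.
\end{proof}

\end{document}
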